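\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\title{Cancellation of rounding errors in smooth kernel matrices and a square root law for the storage precision in LSQR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normwise analyses of LSQR for discrete linear ill-posed problems require the roundoff unit $\uu$ of the matrix entries to be at most of the order of the noise level $\varepsilon$. We show that finely discretized integral equations with smooth kernels need much less, because the errors of rounding to nearest cancel. No probabilistic model of rounding is used. For an open and dense set of smooth kernels on a $d$-dimensional cube, and under a source condition with any exponent $\beta>0$, LSQR with the discrepancy principle keeps the optimal order of accuracy for $\uu\lesssim\varepsilon^{1/2}$ if $d\ge3$. Up to logarithmic factors, the same holds for $\uu\lesssim\varepsilon^{1/2}$ if $d=2$ and for $\uu\lesssim\varepsilon^{2/3}$ if $d=1$. Here the mesh width and the backward error of the remaining arithmetic are assumed to be at most a small multiple of $\varepsilon$. For the truncated Laplace transform and $\beta\ge1$, no stopping rule can lower the exponent $1/2$. For the discrepancy principle and $\beta>1/2$, the exponent $2/3$ cannot be lowered in general. For positive smooth kernels whose mixed Hessian has rank at least two, we also prove that rounding changes the matrix by only $\mathcal O(\uu^2\log(1/\uu))$ in the 2-norm on sufficiently fine meshes.
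\end{abstract}

\section{Introduction}

Current accelerators multiply numbers stored in 16 or fewer bits and accumulate the products in a wider format \cite{Blanchard}. When an iterative solver is applied to a dense matrix, the matrix accounts for nearly all of the storage and data movement. The benefit of such hardware therefore depends mainly on how many digits the matrix entries need.

In this paper, we study this question for discrete linear ill-posed problems
\begin{equation}\label{prob}
 Ax=b,\qquad b=Ax_{ex}+e,
\end{equation}
that come from an integral operator $(\mathcal Ax)(s)=\int_\Omega K(s,t)x(t)\,dt$ with $\Omega\subset\R^d$. Deblurring, gravity surveying and Laplace inversion are typical examples. Large problems of this kind are commonly regularized by stopping LSQR \cite{PS} early. If the noise level is $\varepsilon$ and $x_{ex}$ satisfies a source condition with exponent $\beta$, the discrepancy principle gives an error of the optimal order $\varepsilon^{\beta/(1+\beta)}$ \cite{Nem,EHN}.

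Li \cite{Li} observed that the noise makes double precision unnecessary. Under a model for the singular values and the Picard coefficients, with white noise and $m$ equations, his analysis allows the reorthogonalized Lanczos bidiagonalization to use a roundoff unit
\[
 \uu\ll\varrho\,(m^{-1/2}\varepsilon)^{\frac{2+\beta}{1+\beta}},
\]
where $\varrho\le1$ measures a relative gap between singular values. Low precision versions of Tikhonov-type methods were later studied in \cite{NO,DNO}. The classical theory of perturbed operators \cite{Nem} admits any matrix error of norm $\mathcal O(\varepsilon)$, which leads to $\uu\lesssim\varepsilon$. This is the natural limit of an argument that knows only the size of the error matrix $E$, since $Ex_{ex}$ acts as additional noise. Errors that are independent with mean zero do average out. This is exploited in probabilistic error analysis \cite{HM} and in the analysis of stochastic rounding \cite{AM,Dexter}. However, rounding to nearest is deterministic, and for a smooth kernel the errors in neighboring entries are strongly related.

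We prove that these deterministic errors cancel. For a generic smooth kernel with $d\ge2$ and a sufficiently fine mesh, LSQR responds to the rounding of the matrix as if the roundoff unit were $\uu^2$, up to a logarithmic factor when $d=2$. The requirement on the matrix becomes
\[
 \uu\lesssim\varepsilon^{1/2},
\]
so it needs only half as many digits as the data have. For $d=1$ the generic exponent is $2/3$, again up to a logarithm, and it is $1/2$ when the rows and columns have no critical points. Arbitrary nodes are allowed if the mesh width is at most a small multiple of $\varepsilon$. With one random node per cell, a matrix order $n\gtrsim\uu^2/\varepsilon^2$ suffices. The gain concerns the matrix only, and the remaining arithmetic must still have a backward error below the noise level.

We also show where the cancellation stops. For kernels that are monotone in a suitable sense, the leading part of the error is $\uu^2$ times an integral over the sets where $K$ equals a power of two. For the truncated Laplace transform and $\beta\ge1$, this bias prevents every stopping rule from lowering the exponent $1/2$. A separate result bounds $\|E\|$ itself by nearly $\uu^2$ on fine meshes, for positive kernels whose mixed Hessian has rank at least two. It can be inserted in any normwise perturbation analysis.

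The scalar form of the cancellation is classical. Rounding a random variable with a regular density changes its moments only to second order; see Sheppard \cite{Sheppard}, Widrow and Koll\'ar \cite{WK}, and Chen \cite{Chen} for nonuniform grids. Wang and Xu \cite{WX} found a related gain for quantized frame expansions. Our bound for $\|E\|$ combines H\"ormander's estimate \cite{Hor} with the treatment of the sawtooth function in lattice point problems \cite{GK} and with Gallagher's approach to the large sieve \cite{Gal}. To our knowledge, the resulting estimates for rounded matrices and the precision thresholds for regularization are new.

Section \ref{sec2} fixes the setting. Section \ref{sec3} proves the cancellation estimates, and Section \ref{sec4} derives from them the precision that suffices for LSQR. Section \ref{sec5} contains the lower bounds, and Section \ref{sec6} concludes.

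\section{Preliminaries}\label{sec2}

This section describes the discretization, the convergence theorem for LSQR that we use, and the floating point system. Unless stated otherwise, $c$ and $C$ are positive constants that may depend on the kernel and on fixed parameters such as $\beta$ and $\tau$. They never depend on $\uu$, the mesh, the nodes or the noise.

\subsection{Regularization of discretized integral equations and LSQR}

Let $\Omega\subset\R^d$ be a closed cube of side one, and let $K$ be a real function on $\Omega\times\Omega$. We call $K(s,\cdot)$ a row and $K(\cdot,t)$ a column. Divide $\Omega$ into $n=h^{-d}$ cubic cells $Q_j$ of side $h$, and choose arbitrary nodes $s_j,t_j\in Q_j$. We speak of \emph{random nodes} if the $2n$ nodes are independent and uniformly distributed in their cells. For a function $f$ on $\Omega\times\Omega$ write
\[
 [f]=\big(h^df(s_i,t_j)\big)_{i,j=1}^n ,\qquad\text{and let}\qquad A=[K].
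\]
We use the inner product $\langle v,w\rangle=h^d\sum_jv_jw_j$ and its norm. This scaling changes neither the matrix 2-norm nor the LSQR iterates, and $\|[f]\|\le\sup|f|$. For a function $g$ on $\Omega$, put $g_T=(g(t_j))_j$, and let $\|g\|_{\Lip}$ be the sum of $\sup|g|$ and the Lipschitz constant of $g$.

With $|A|=(A^TA)^{1/2}$, we assume that \eqref{prob} satisfies
\begin{equation}\label{source}
 x_{ex}=|A|^\beta w,\qquad \|w\|\le\rho,\qquad \|e\|\le\delta ,
\end{equation}
where $\beta,\rho,\delta>0$, and we call $\varepsilon=\delta/\rho$ the noise level. The source condition in \eqref{source} is the square summable form of the discrete Picard condition.

Applied to a matrix $T$ and a vector $b$, LSQR computes the minimizer $x_k$ of $\|Tx-b\|$ over the Krylov subspace $\mathcal K_k(T^TT,T^Tb)$, starting from $x_0=0$. For a fixed $\tau>1$, the discrepancy principle selects the first index $k_*$ with
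\begin{equation}\label{dp}
 \|Tx_{k_*}-b\|\le\tau\delta .
\end{equation}
The following result is due to Nemirovskii \cite{Nem}; see \cite[Theorem 7.12]{EHN}.

\begin{theorem}\label{thmN}
Let $x=|T|^\beta w$ with $\beta>0$ and $\|w\|\le\rho$, and let $\|b-Tx\|\le\delta$. Then $k_*$ is finite and
$\|x_{k_*}-x\|\le C\rho^{\frac1{1+\beta}}\delta^{\frac\beta{1+\beta}}$,
where $C$ depends only on $\beta$ and $\tau$.
\end{theorem}

\subsection{Finite precision computing}

Let $\mathbb F$ be the set of binary floating point numbers with a significand of $p\ge2$ bits and unrestricted exponent, and let $\uu=2^{-p}$. In $[2^j,2^{j+1}]$ their spacing is $2^{j+1}\uu$. Let $\fl(y)$ be the element of $\mathbb F$ nearest to $y$, with any fixed rule for ties, and put $\phi(y)=\fl(y)-y$. The function $\fl$ is nondecreasing and $|\phi(y)|\le\uu|y|$. The stored matrix and its error are
\[
 \widehat A=[\fl(K)],\qquad E=\widehat A-A=[\phi(K)],
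\]
where the common factor $h^d$ is kept separately. The standard bound is $\|E\|\le C\uu$. We will exploit that $\phi$ has a much smaller primitive. The function $\Phi(y)=-\frac12\operatorname{dist}(y,\mathbb F)^2$ is locally Lipschitz, and
\begin{equation}\label{prim}
 \Phi'=\phi\ \text{ outside a countable set},\qquad |\Phi(y)|\le\tfrac12\uu^2y^2 .
\end{equation}

The errors of the remaining arithmetic will be represented by a backward error. That is, we analyze exact LSQR applied to
\begin{equation}\label{pert}
 \min_x\|(\widehat A+F)x-(b+f)\|
\end{equation}
with arbitrary small $F$ and $f$. This is the model of \cite[Theorems 2.1 and 3.1]{Li}, which rest on \cite{LTZ}. Suppose that $k$ steps of the Lanczos bidiagonalization are run with full reorthogonalization and roundoff unit $\bar\uu$, and that the projected problem is solved exactly. Those results state that the computed bidiagonal matrix is the exact one for a problem \eqref{pert} with $\|F\|=\mathcal O(c(n,k)\|\widehat A\|\bar\uu)$ and $\|f\|=\mathcal O(\|b\|\bar\uu)$, where $c(n,k)$ grows moderately. The computed iterate agrees with the exact one for \eqref{pert} up to a relative error $\mathcal O(\bar\uu)$.

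\section{Cancellation of the rounding errors in the matrix}\label{sec3}

In this section, we estimate the action of $E$ on smooth vectors, evaluate the estimate for several classes of kernels, and then bound $\|E\|$.

\subsection{The action on smooth vectors}

For $k\in C^2(\Omega)$ define
\[
 J(k)=\int_\Omega\frac{dt}{\uu+|\nabla k(t)|^2}.
\]
The quantity that will take the place of the roundoff unit is
\begin{equation}\label{omega}
 \omega(\uu)=\uu^2\Big(\int_\Omega J(K(s,\cdot))^2\,ds+\int_\Omega J(K(\cdot,t))^2\,dt\Big)^{1/2}.
\end{equation}
In the next two lemmas, $C$ depends only on $d$ and on a bound for $\|k\|_{C^2}$.

\begin{lemma}\label{lem31}
If $k\in C^2(\Omega)$ and $g$ is Lipschitz, then
\[
 \Big|\int_\Omega\phi(k)g\,dt\Big|\le C\uu^2J(k)\|g\|_{\Lip}.
\]
\end{lemma}
\begin{proof}
The gradients of the Lipschitz functions $k$ and $\Phi(k)$ vanish almost everywhere on each level set of $k$. Hence \eqref{prim} gives $\nabla(\Phi(k))=\phi(k)\nabla k$ almost everywhere. Put $D=\uu+|\nabla k|^2$ and $X=g\nabla k/D$. Then
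\[
 \phi(k)g=\frac{\uu\,\phi(k)g}{D}+X\cdot\nabla(\Phi(k)).
\]
The integral of the first term has the required bound. By the divergence theorem, \eqref{prim} and the trace inequality, the integral of the second is at most
\[
 C\uu^2\Big(\int_{\partial\Omega}|X|+\int_\Omega|\nabla X|\Big)\le C\uu^2\int_\Omega(|X|+|\nabla X|)
\]
in modulus. Differentiating $X$ and using $|\nabla k|^2\le D$, we find $|X|+|\nabla X|\le C\|g\|_{\Lip}/D$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem32}
Under the same assumptions, for arbitrary nodes,
\[
 \Big|h^d\sum_j\phi(k(t_j))g(t_j)\Big|\le C\big(\uu^2J(k)+h\big)\|g\|_{\Lip}.
\]
\end{lemma}
\begin{proof}
Since $|\phi(k)|\le C\uu$, we may assume $h\le\uu$. Write $\osc$ for the difference between the supremum and the infimum. The sum differs from the integral in Lemma \ref{lem31} by at most $C\|g\|_{\Lip}(h+h^d\sum_j\osc_{Q_j}\fl(k))$. It therefore suffices to prove
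\begin{equation}\label{oscsum}
 h^d\sum_j\osc_{Q_j}\fl(k)\le C\big(\uu^2J(k)+h\big).
\end{equation}
Group the cells into boxes $B$ with sides between $\sqrt\uu$ and $4\sqrt\uu$. Let $\Gamma_B=\max_B|\nabla k|$, and let $C_0$ be a large constant.

\textbf{Case 1.} $\Gamma_B\le C_0\sqrt\uu$. On such a box the integrand of $J(k)$ is at least $c/\uu$, so these boxes have total volume at most $C\uu J(k)$. On each cell $\osc\fl(k)\le C(h+\uu)\le C\uu$. These boxes contribute at most $C\uu^2J(k)$.

\textbf{Case 2.} $\Gamma_B>C_0\sqrt\uu$. The gradient varies by at most $C\sqrt\uu$ on $B$. If $C_0$ is large enough, some partial derivative thus has modulus at least $\Gamma_B/(2\sqrt d)$ throughout $B$. Consider a line of cells of $B$ in that direction, ordered so that the derivative is positive. If $Q'$ comes at least $2d+1$ places after $Q$, then for $t\in Q$ and $t'\in Q'$,
\[
 k(t')-k(t)\ge 2dh\,\frac{\Gamma_B}{2\sqrt d}-\sqrt d\,h\Gamma_B=0 .
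\]
Since $\fl$ is nondecreasing, the oscillations over the cells of the line add up to at most $(2d+1)\osc_B\fl(k)\le C\sqrt\uu$. There are at most $C(\sqrt\uu/h)^{d-1}$ lines, so $B$ contributes at most $Ch\uu^{d/2}\le Ch\operatorname{vol}(B)$. Summing over $B$ gives \eqref{oscsum}.
\end{proof}

The vectors that matter for regularization are those in the source sets of $A$ and $A^T$. We therefore measure a perturbation $G$ of $A$ by
\begin{equation}\label{eta}
 \eta_\beta(G)=\max\big\{\|G|A|^\beta\|,\ \|G^T|A^T|^\beta\|\big\}\le\|A\|^\beta\|G\| .
\end{equation}
To treat small $\beta$ we use a standard consequence of the Sobolev and Gagliardo--Nirenberg inequalities. For every integer $m\ge0$ and every $\kappa\in(0,1)$ there are $R$ and $C$ such that
\begin{equation}\label{GN}
 \|g\|_{C^m}\le C\|g\|_{L^2}^{1-\kappa}\|g\|_{C^R}^{\kappa},\qquad g\in C^\infty(\Omega).
\end{equation}

\begin{theorem}\label{thm31}
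\begin{enumerate}
\item[(i)] Suppose that $K\in C^2$ and $\beta\ge1$, or that $K\in C^\infty$ and $\beta>0$. For arbitrary nodes, $\eta_\beta(E)\le C(\omega(\uu)+h)$.
\item[(ii)] Suppose that $K\in C^\infty$ and $\beta>0$. For random nodes, $\mathbb E\,\eta_\beta(E)\le C(\omega(\uu)+\uu n^{-1/2})$.
\end{enumerate}
\end{theorem}
\begin{proof}
By symmetry it suffices to bound $\|E|A|^\beta\|$. If $h\le\uu$ and $s\in Q_i$, the gradients of $K(s,\cdot)$ and $K(s_i,\cdot)$ differ by at most $C\sqrt\uu$, so $J(K(s_i,\cdot))\le CJ(K(s,\cdot))$. Applying Lemma \ref{lem32} to each row gives
\begin{equation}\label{onesided}
 \|Eg_T\|\le C(\omega(\uu)+h)\|g\|_{\Lip},
\end{equation}
and for $h>\uu$ this inequality is trivial. For any vector $y$,
\begin{equation}\label{range}
 A^Ty=g_T,\qquad g=h^d\sum_iy_iK(s_i,\cdot),\qquad \|g\|_{C^R}\le\|K\|_{C^R}\|y\| .
\end{equation}
Thus $\|E|A|\|=\|EA^T\|\le C(\omega(\uu)+h)$, which proves (i) for $\beta\ge1$.

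Now let $K\in C^\infty$ and $\beta>0$, and define
\[
 \eta_*=\uu h^d+\sup\{\|Eg_T\|:\ \|g\|_{C^{d+2}}\le1\}.
\]
We claim that $\|E|A|^\beta\|\le C\eta_*$. Put $M=\max|K|$ and $\kappa=\min\{1/2,\beta/(2d)\}$. Let $0<\lambda\le M$, and let $v$ be a unit vector spanned by right singular vectors of $A$ with singular values greater than $\lambda$. Then $v=A^Ty=g_T$ with $\|y\|\le1/\lambda$ and $g$ as in \eqref{range}. With $N=\|g\|_{C^{d+2}}$ we have $\|g\|_{L^2}\le1+ChN$, so \eqref{GN} yields
\[
 N\le C_1(1+hN)\lambda^{-\kappa}.
\]
If $C_1h\lambda^{-\kappa}\le1/2$, then $N\le2C_1\lambda^{-\kappa}$ and $\|Ev\|\le C\eta_*\lambda^{-\kappa}$. Otherwise $h^{-1}\le2C_1\lambda^{-\kappa}$, and $\|Ev\|\le C\uu\le C\eta_*h^{-d}$. In both cases $\|Ev\|\le C\eta_*\lambda^{-d\kappa}$. Splitting the singular values at the points $\lambda_j=2^{-j}M$, we obtain
\[
 \|E|A|^\beta\|\le C\eta_*\sum_{j\ge1}\lambda_j^{-d\kappa}\lambda_{j-1}^\beta\le C\eta_* .
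\]
This proves the claim, and (i) follows from \eqref{onesided}.

For random nodes, condition on $s_i$. The entry $(Eg_T)_i$ is then a sum of independent terms, with mean $\int\phi(K(s_i,t))g(t)\,dt$ and variance at most $C\uu^2n^{-1}\sup|g|^2$. Lemma \ref{lem31} gives
\[
 \mathbb E\|Eg_T\|^2\le C\big(\omega(\uu)^2+\uu^2/n\big)\|g\|_{\Lip}^2
\]
for each fixed $g$. Every $g$ with $\|g\|_{C^{d+2}}\le1$ has an extension of period two with bounded $C^{d+2}$ norm. Hence $g=\sum_{m\in\mathbb Z^d}c_mg^m$, where $g^m(t)=\exp(\ii\pi m\cdot t)$ and $|c_m|\le C(1+|m|)^{-d-2}$. Since $\|g^m\|_{\Lip}\le C(1+|m|)$,
\[
 \mathbb E\eta_*\le\uu h^d+C\sum_m(1+|m|)^{-d-2}\,\mathbb E\|Eg^m_T\|\le C\big(\omega(\uu)+\uu n^{-1/2}\big).
\]
Together with the claim, this proves (ii).
\end{proof}

\begin{remark}
The proof uses only that $\fl$ selects a nearest point and that $|\phi|\le C\uu$ on the range of $K$. Theorem \ref{thm31} thus also covers fixed point formats and gradual underflow, as long as the gaps between numbers in that range are $\mathcal O(\uu)$.
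\end{remark}

\subsection{The size of $\omega(\uu)$}

For a constant kernel $\omega(\uu)=\sqrt2\,\uu$, and indeed all errors are then equal. The next theorem shows that this behavior is exceptional. Write $L=\log(1/\uu)$.

\begin{theorem}\label{thm32}
\begin{enumerate}
\item[(i)] If $K\in C^2$ and no row or column has a critical point, then $\omega(\uu)\le C\uu^2$.
\item[(ii)] If $K\in C^2$ and all critical points of rows and columns are nondegenerate, then $\omega(\uu)$ is at most $C\uu^{3/2}$, $C\uu^2L$ and $C\uu^2$ for $d=1$, $d=2$ and $d\ge3$, respectively.
\item[(iii)] If $K$ is real analytic near $\Omega\times\Omega$ and depends on both $s$ and $t$, then $\omega(\uu)\le C\uu^{1+c}$ for some $c>0$.
\item[(iv)] For every $K$ in an open and dense subset of $C^\infty(\Omega\times\Omega)$,
\begin{equation}\label{generic}
 \omega(\uu)\le C\begin{cases}\uu^{3/2}L^{1/2},&d=1,\\ \uu^2L^{3/2},&d=2,\\ \uu^2,&d\ge3.\end{cases}
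\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
We estimate $S=\int J(K(s,\cdot))^2ds$; the columns are treated in the same way. Extend $K$ to $\R^{2d}$ with the same smoothness. Put $\xi=\nabla_tK(s,t)$ and
\[
 I_d=\int_0^1\frac{z^{d-1}\,dz}{\uu+z^2},
\]
which has the order $\uu^{-1/2}$, $L$ and $1$ for $d=1$, $d=2$ and $d\ge3$.

Part (i) is immediate. In (ii), the map $(s,t)\mapsto(s,\xi)$ is a diffeomorphism near each zero of $\xi$. Compactness gives $J(K(s,\cdot))\le CI_d$ uniformly in $s$. In (iii), $|\xi|^2$ is a nonzero analytic function, so $|\xi|^{-2\alpha}$ is integrable on $\Omega\times\Omega$ for some $\alpha\in(0,1)$. From $J\le1/\uu$ and $\uu+|\xi|^2\ge\uu^{1-\alpha}|\xi|^{2\alpha}$ we get $S\le C\uu^{\alpha-2}$.

For (iv), consider the manifold of points $(s,t,\theta,z)\in\R^{2d}\times\mathbb S^{d-1}\times\R$. Let $Z$ be its compact subset on which $s,t,t+z\theta\in\Omega$ and $z\ge0$. Define
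\[
 \zeta=\int_0^1\nabla_t^2K(s,t+\nu z\theta)\,\theta\,d\nu,\qquad\text{so that}\qquad\nabla_tK(s,t+z\theta)=\xi+z\zeta .
\]
We require each of the maps $\xi$, $(\xi,\zeta)$ and $(\xi,\zeta,z)$ to have a surjective differential at its zeros in $Z$. This condition is open in the $C^3$ norm. To see that it is dense, add $a\cdot t+\frac12t^THt$ to $K$, with $H$ symmetric. This adds $(a+Ht,H\theta)$ to $(\xi,\zeta)$, which is a surjective linear function of $(a,H)$. By the parametric transversality theorem \cite[\S2.3]{GP}, the condition holds for almost all $(a,H)$.

Write $S$ as an integral over $(s,t,t')$. By symmetry in $t$ and $t'$, it is at most twice the integral over the set where the gradient at $t'=t+z\theta$ is the larger one:
\[
 S\le2\int_{Z\cap\{|\xi+z\zeta|\ge|\xi|\}}\frac{z^{d-1}\,ds\,dt\,d\theta\,dz}{(\uu+|\xi|^2)(\uu+|\xi+z\zeta|^2)} .
\]
On this set $|\xi+z\zeta|\ge z|\zeta|/2$. Near a point of $Z$ with $\xi\ne0$ the integrand is bounded. Near a point with $\xi=0$, those of $\xi,\zeta,z$ that vanish at the point form part of a coordinate system; for the pair $(\xi,z)$ this holds because $\xi$ does not depend on $z$. If at most one of $\zeta,z$ vanishes, a neighborhood of the point contributes at most $CI_d^2$. If both vanish, it contributes at most
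\[
 CI_d\int_0^1\!\!\int_0^1\frac{(z\nu)^{d-1}\,dz\,d\nu}{\uu+z^2\nu^2}=CI_d\int_0^1\frac{z^{d-1}\log(1/z)}{\uu+z^2}\,dz .
\]
The last integral is $\mathcal O(\uu^{-1/2}L)$, $\mathcal O(L^2)$ and $\mathcal O(1)$ in the three cases. A finite covering of $Z$ shows that $S$ is $\mathcal O(L/\uu)$, $\mathcal O(L^3)$ and $\mathcal O(1)$, respectively. Intersecting the open and dense sets obtained for rows and for columns gives \eqref{generic}.
\end{proof}

\subsection{The 2-norm of the error}

Under a condition on the mixed Hessian $\nabla_s\nabla_tK$, the cancellation extends to all vectors. We use H\"ormander's theorem \cite{Hor}, \cite[Chapter IX]{Stein}. If $K$ is real and smooth, $a\in C_c^\infty(\R^{2d})$, and $\nabla_s\nabla_tK$ has rank at least $r$ on the support of $a$, then the operator with kernel $a\exp(\ii\lambda K)$ has norm at most $C|\lambda|^{-r/2}$ on $L^2$. The case $r<d$ follows from the nondegenerate one by localizing and freezing $d-r$ coordinates of $s$ and of $t$.

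\begin{lemma}\label{lem33}
Let $K\in C^\infty$ have a mixed Hessian of rank at least $r\ge1$ on $\Omega\times\Omega$. For arbitrary nodes and all real $\lambda$,
\[
 \|[\exp(\ii\lambda K)]\|\le C\big((1+|\lambda|)^{-r/2}+|\lambda|^{d-r/2}/n\big).
\]
\end{lemma}
\begin{proof}
The norm is at most one, so let $|\lambda|\ge1$ and put $\ell=\min\{h,1/|\lambda|\}$. For $z_0\in[0,\ell]$,
\[
 f(z_0)=\ell^{-1}\int_0^\ell\big(f(z)+\chi(z)\,\ell f'(z)\big)\,dz,\qquad\chi(z)=z/\ell-\mathbf 1_{z>z_0},\quad|\chi|\le1 .
\]
For each node choose a cube of side $\ell$ that contains it and lies in its cell. Applying the identity to $\exp(\ii\lambda K)$ in all $2d$ coordinates gives
\[
 \langle y,[\exp(\ii\lambda K)]v\rangle=\sum_{\alpha,\alpha'\in\{0,1\}^d}\iint Y_\alpha(s)V_{\alpha'}(t)\,(\ell\partial_s)^\alpha(\ell\partial_t)^{\alpha'}\exp(\ii\lambda K)\,ds\,dt .
\]
Here $V_{\alpha'}$ is supported on the small cubes and is bounded by $(h/\ell)^d|v_j|$ on the $j$-th one. Hence $\|V_{\alpha'}\|_{L^2}\le(h/\ell)^{d/2}\|v\|$, and likewise for $Y_\alpha$. Since $\ell\le1$ and $\ell|\lambda|\le1$, each differentiated exponential equals $\exp(\ii\lambda K)$ times a combination of fixed smooth functions with bounded coefficients. H\"ormander's theorem bounds the sum by $C(h/\ell)^d|\lambda|^{-r/2}\|y\|\|v\|$. Finally, $(h/\ell)^d\le1+|\lambda|^d/n$.
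\end{proof}

\begin{theorem}\label{thm33}
Let $K\in C^\infty$ be positive, with a mixed Hessian of rank at least $r\ge1$ on $\Omega\times\Omega$. For arbitrary nodes,
\begin{equation}\label{norm}
 \|E\|\le C\nu_r,\qquad \nu_r=L\Big(\uu^{\min\{2,\,1+r/2\}}+(\uu/n)^{\frac2{2+2d-r}}\Big).
\end{equation}
\end{theorem}
\begin{proof}
Put $a=d-r/2$ and $\mu=(\uu/n)^{1/(1+a)}$, so that $\uu\mu^{-a}/n=\mu$. Since $\|E\|\le C\uu$, we may assume $\mu\le\uu$. The range of $K$ meets finitely many intervals $[2^j,2^{j+1}]$. It suffices to bound $\|[\phi_0(K)]\|$, where $\phi_0$ equals $\phi$ on one of them and vanishes elsewhere. Let $\Delta=2^{j+1}\uu$, and let $Y$ be the set of the $2^{p-1}$ midpoints between consecutive elements of $\mathbb F$ in that interval.

Take a smooth probability density $\chi_1$ supported in $[-1,1]$ and a function $\chi_2\in C_c^\infty$ with $\chi_2\ge\mathbf 1_{[-1,1]}$. Define
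\[
 f_1=\phi_0*\mu^{-1}\chi_1(\cdot/\mu),\qquad f_2=\Delta\sum_{y\in Y}\chi_2((\cdot-y)/\mu).
\]
The function $\phi_0$ is bounded by $\Delta/2$ and has Lipschitz constant one on intervals that avoid $Y$. Thus $|\phi_0-f_1|\le\mu+f_2$. A matrix has no larger 2-norm than an entrywise majorant of its modulus, so Fourier inversion gives
\begin{equation}\label{fourier}
 \|[\phi_0(K)]\|\le\mu+\int_\R\big(|\hat f_1(\lambda)|+|\hat f_2(\lambda)|\big)\,\|[\exp(\ii\lambda K)]\|\,d\lambda .
\end{equation}

Let $D(\lambda)=\sum_{y\in Y}\exp(-\ii\lambda y)$ and $\Lambda_m=\{\lambda:|\lambda\Delta-2\pi m|\le\pi\}$. From $|D|\le\min\{2^{p-1},1/|\sin(\lambda\Delta/2)|\}$ we get $\int_{\Lambda_m}|D|\le CL/\uu$. Moreover, $\phi_0$ is a sum of translates by $y\in Y$ of one odd function, supported in $[-\Delta/2,\Delta/2]$ and of total variation $2\Delta$. Therefore
\[
 |\hat f_1|\le C\min\{\Delta^3|\lambda|,\Delta/|\lambda|\}\,|\hat\chi_1(\mu\lambda)|\,|D|,\qquad |\hat f_2|=\Delta\mu\,|\hat\chi_2(\mu\lambda)|\,|D| .
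\]
On $\Lambda_0$ the function $\hat f_2$ contributes at most $C\mu L$ to \eqref{fourier}. There $|\hat f_1|\le C\uu^2$, so by Lemma \ref{lem33} it contributes at most $C(L\uu^{\min\{2,1+r/2\}}+\uu^{1-a}/n)$, and $\uu^{1-a}/n\le\mu$. On $\Lambda_m$ with $m\ne0$, both transforms are at most $C\Delta|\lambda|^{-1}(1+\mu|\lambda|)^{-d-1}|D|$, and $|\lambda|$ is of order $|m|/\uu$. These intervals contribute at most
\[
 CL\sum_{m\ge1}\frac{\uu}{m}\Big(1+\frac{\mu m}{\uu}\Big)^{-d-1}\Big(\Big(\frac{\uu}{m}\Big)^{r/2}+\frac1n\Big(\frac m\uu\Big)^{a}\Big)\le CL\big(\uu^{1+r/2}+\uu\mu^{-a}/n\big),
\]
because $0<a<d$. Adding the contributions proves \eqref{norm}.
\end{proof}

For $r=d$, the second term in parentheses in \eqref{norm} is smaller than $\uu$ as soon as $h<\sqrt\uu$. The Gaussian kernel $\exp(-|s-t|^2/(2\varsigma^2))$ has the mixed Hessian $\varsigma^{-2}K(I-zz^T)$ with $z=(s-t)/\varsigma$, whose rank is at least $d-1$. For $d\ge3$ and any fixed width $\varsigma$, it thus satisfies $\|E\|\le C\uu^2L$ on sufficiently fine meshes.

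\section{Choice of storage precision for LSQR}\label{sec4}

In this section, we show that the accuracy of LSQR is governed by $\eta_\beta$, however large the norm of the perturbation is. The first two results hold for any square matrix $A$. We begin with a weighted form of Wedin's argument for singular subspaces \cite{Wedin}.

\begin{lemma}\label{lem41}
Let $T=A+G$ and $\lambda>0$. Let $\Pi_\lambda$ be the orthogonal projector onto the span of the right singular vectors of $T$ with singular values at most $\lambda$. Then
\[
 \|\Pi_\lambda|A|^\beta\|\le(2\lambda)^\beta+\eta_\beta(G)/\lambda .
\]
\end{lemma}
\begin{proof}
Let $\Pi'_\lambda$ be the corresponding left projector of $T$. Let $P$ and $P'$ be the right and left projectors of $A$ for the singular values greater than $2\lambda$, and put
\[
 a=\|\Pi_\lambda|A|^\beta P\|,\qquad a'=\|\Pi'_\lambda|A^T|^\beta P'\| .
\]
The SVD of $A$ shows that $|A|^\beta P=A^T|A^T|^\beta P'Z$, where $Z=(A^T)^\dagger P$ has norm at most $1/(2\lambda)$. Also
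\[
 \Pi_\lambda A^T=\Pi_\lambda T^T\Pi'_\lambda-\Pi_\lambda G^T,\qquad\|\Pi_\lambda T^T\|\le\lambda .
\]
Hence $a\le(\lambda a'+\eta_\beta(G))/(2\lambda)$. The same inequality holds with $a$ and $a'$ interchanged, so $\max\{a,a'\}\le\eta_\beta(G)/\lambda$. It remains to add $\||A|^\beta(I-P)\|\le(2\lambda)^\beta$.
\end{proof}

\begin{theorem}\label{thm41}
There are $c,C>0$, depending only on $\beta$ and $\tau$, with the following property. Assume \eqref{prob} and \eqref{source}, and let $\eta_\beta(G)\le c\varepsilon$ and $\|f\|\le c\delta$. Then LSQR applied to $A+G$ and $b+f$, and stopped by the discrepancy principle with tolerance $\tau\delta$, satisfies
\begin{equation}\label{opt}
 \|x_{k_*}-x_{ex}\|\le C\rho\,\varepsilon^{\frac\beta{1+\beta}} .
\end{equation}
\end{theorem}
\begin{proof}
By scaling we may take $\rho=1$. Let $T=A+G$ and $C_1=2^\beta+1$, and set
\[
 c=\frac{\tau-1}{2(2+C_1)},\qquad\lambda_0=(c\delta)^{\frac1{1+\beta}} .
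\]
Lemma \ref{lem41} gives $\|\Pi_\lambda x_{ex}\|\le C_1\lambda^\beta$ for all $\lambda\ge\lambda_0$. Put $x'=x_{ex}-\Pi_{\lambda_0}x_{ex}$. Then $\|x'-x_{ex}\|\le C_1\lambda_0^\beta$, and
\[
 \|b+f-Tx'\|\le\|e\|+\|f\|+\|Gx_{ex}\|+\|T\Pi_{\lambda_0}x_{ex}\|\le\big(1+c(2+C_1)\big)\delta=\frac{1+\tau}2\,\delta=:\delta' .
\]
Splitting the singular values of $T$ at the points $2^j\lambda_0$, we see that $x'=|T|^{\beta+1}w'$ with
\[
 \|w'\|\le\sum_{j\ge0}(2^j\lambda_0)^{-\beta-1}C_1(2^{j+1}\lambda_0)^\beta=2^{\beta+1}C_1/\lambda_0 .
\]
The tolerance equals $\tau'\delta'$ with $\tau'=2\tau/(1+\tau)>1$. Theorem \ref{thmN} with the exponent $\beta+1$ yields
\[
 \|x_{k_*}-x'\|\le C\lambda_0^{-\frac1{\beta+2}}\delta^{\frac{\beta+1}{\beta+2}}\le C\lambda_0^\beta ,
\]
and \eqref{opt} follows.
\end{proof}

Combining this with Section \ref{sec3} gives our main result.

\begin{theorem}\label{thm42}
Assume \eqref{prob} and \eqref{source} with $A=[K]$. There are $c,C>0$, depending only on $K$, $\beta$ and $\tau$, with the following property. Let $\|F\|\le c\varepsilon$ and $\|f\|\le c\delta$. Then LSQR applied to the rounded problem \eqref{pert}, and stopped by the discrepancy principle, satisfies \eqref{opt} in each of these cases:
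\begin{enumerate}
\item[(i)] $K\in C^\infty$, or $K\in C^2$ and $\beta\ge1$; the nodes are arbitrary; and
\[
 \omega(\uu)+h\le c\varepsilon .
\]
\item[(ii)] $K\in C^\infty$, the nodes are random, and $\omega(\uu)+\uu n^{-1/2}\le c\gamma\varepsilon$ with $0<\gamma<1$. In this case \eqref{opt} holds with probability at least $1-\gamma$, simultaneously for all admissible $x_{ex}$, $e$, $F$ and $f$.
\item[(iii)] $K$ satisfies the assumptions of Theorem \ref{thm33}, the nodes are arbitrary, and $\nu_r\le c\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eta}, $\eta_\beta(E+F)\le\eta_\beta(E)+C\|F\|$. We bound $\eta_\beta(E)$ by Theorem \ref{thm31}(i) in case (i), by Theorem \ref{thm31}(ii) and Markov's inequality in case (ii), and by Theorem \ref{thm33} and \eqref{eta} in case (iii). If $c$ is small enough, Theorem \ref{thm41} applies with $G=E+F$.
\end{proof}

By Theorem \ref{thm32}(iv), for a generic smooth kernel on a mesh as in (i) or (ii), it suffices as $\varepsilon\to0$ to store the matrix with
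\[
 p=\begin{cases}\frac23\log_2(1/\varepsilon)+\mathcal O(\log\log(1/\varepsilon)),&d=1,\\[2pt] \frac12\log_2(1/\varepsilon)+\mathcal O(\log\log(1/\varepsilon)),&d=2,\\[2pt] \frac12\log_2(1/\varepsilon)+\mathcal O(1),&d\ge3\end{cases}
\]
significant bits. No gaps between singular values are needed, and neither LSQR nor its stopping rule is modified. The condition on $F$ asks for about $2p$ bits in the remaining arithmetic when $d\ge2$, plus enough bits to absorb $c(n,k)$. A vector is the sum of two $p$-bit vectors up to a relative error $\uu^2$. The products with the matrix can thus be formed from $p$-bit factors with wider accumulation, which is the operation that tensor cores provide.

Theorem \ref{thm42}(i) also gives the attainable accuracy when the noise is very small. Replacing $\delta$ by $\max\{\delta,\rho(\omega(\uu)+h)/c\}$, we obtain
\begin{equation}\label{attain}
 \|x_{k_*}-x_{ex}\|\le C\rho\,\big(\varepsilon+\omega(\uu)+h\big)^{\frac\beta{1+\beta}} .
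\end{equation}
If $\omega(\uu)\le C\uu^2$, rounding contributes $\uu^{2\beta/(1+\beta)}$. This is the square of what the standard bound on $\|E\|$ gives.

\begin{remark}\label{remgreen}
Smoothness across the diagonal is not essential. Let $K(s,t)=\min\{s,t\}(\max\{s,t\}-1)$ on $[0,1]^2$, the kernel of the moderately ill-posed problem {\sf deriv2}. Each row is linear on two intervals, with $K^2\le|\partial_tK|$. By \eqref{prim}, integration by parts on each interval gives $|\int\phi(K)g\,dt|\le C\uu^2\|g\|_{\Lip}$. The rounded rows have two monotone pieces, so the quadrature error is at most $Ch\|g\|_{\Lip}$. Since $K$ is symmetric and Lipschitz, $\eta_1(E)\le C(\uu^2+h)$ follows as in Theorem \ref{thm31}. Theorem \ref{thm42}(i) therefore holds for $\beta\ge1$ with $\uu^2$ in place of $\omega(\uu)$.
\end{remark}

Table \ref{tab} lists the consequences for some standard kernels, of which the first three are from \cite{Hansen}.

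\begin{table}[ht]
\centering
\caption{Sufficient conditions for \eqref{opt}, up to constants depending on $K$, $\beta$ and $\tau$. The kernels are sampled as in Section \ref{sec2} with $h\le c\varepsilon$, and $F$ and $f$ are as in Theorem \ref{thm42}.}\label{tab}
\begin{tabular}{llll}
\toprule
Kernel&$d$&Condition&Reference\\
\midrule
{\sf shaw}&1&$\uu^{1+c}\lesssim\varepsilon$ for some $c>0$&Theorem \ref{thm32}(iii)\\
{\sf gravity}&1&$\uu^{3/2}\lesssim\varepsilon$&Theorem \ref{thm32}(ii)\\
{\sf deriv2}, $\beta\ge1$&1&$\uu^2\lesssim\varepsilon$&Remark \ref{remgreen}\\
Gaussian blur&2&$\uu^2\log(1/\uu)\lesssim\varepsilon$&Theorem \ref{thm32}(ii)\\
Laplace transform on $[1,2]^d$&any&$\uu^2\lesssim\varepsilon$&Theorem \ref{thm32}(i)\\
\bottomrule
\end{tabular}
\end{table}

\section{Sharpness of the exponents}\label{sec5}

In this section, $K$ is smooth and positive, and the nodes are the midpoints of the cells. Let $\mathcal A$ and $\mathcal E$ be the operators on $L^2(\Omega)$ with kernels $K$ and $\phi(K)$, and write $\mathcal A\psi_i=\sigma_i\varphi_i$ for the singular system of $\mathcal A$. By the Perron--Jentzsch theorem, $\sigma_1$ is simple and we may take $\psi_1>0$ on $\Omega$. Let $x^0$ and $y^0$ be the positive leading right and left unit singular vectors of $A$. Identifying vectors with step functions, we have $A\to\mathcal A$ in norm and $x^0\to\psi_1$ as $h\to0$. For fixed $\uu$, the kernel of $E$ converges boundedly to $\phi(K)$ wherever the latter is continuous.

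\subsection{The exponent $1/2$}

We first identify the part of the error that does not cancel. It comes from the change of spacing at the powers of two.

\begin{lemma}\label{lem51}
Suppose that $\partial_{s_1}K$ and $\partial_{t_1}K$ have no zeros, and define
\[
 (\mathcal Bx)(s)=-\frac18\sum_j4^j\int_{\{t\in\Omega:\ K(s,t)=2^j\}}\frac{x(t)}{|\nabla_tK(s,t)|}\,dS(t),
\]
where $dS$ is surface measure, or counting measure if $d=1$. For $x,y\in C^1(\Omega)$,
\[
 |\langle y,\mathcal Ex\rangle-\uu^2\langle y,\mathcal Bx\rangle|\le C\uu^3\|x\|_{C^1}\|y\|_{C^1}.
\]
\end{lemma}
\begin{proof}
Between consecutive elements of $\mathbb F$ in $[2^j,2^{j+1}]$, the mean of $\Phi$ is $-(2^{j+1}\uu)^2/24=-4^j\uu^2/6$. Let $\overline\Phi$ be the step function with these values. Its jump at $2^j$ is $-4^j\uu^2/8$. We can write $\Phi=\overline\Phi+\Psi'$, where $\Psi$ vanishes on $\mathbb F$ and $|\Psi|\le C\uu^3$ on the range of $K$. Put $g=x/\partial_{t_1}K$. With the other variables fixed,
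\[
 \int\phi(K)x\,dt_1=\Phi(K)g\,\Big|_{\text{endpoints}}-\int\Phi(K)\,\partial_{t_1}g\,dt_1 .
\]
The part containing $\overline\Phi$ equals the sum of $-\frac184^j\uu^2x/|\partial_{t_1}K|$ over the points where $K=2^j$, except when such a point is an endpoint, which happens on a null set. Integrating over $t_2,\dots,t_d$ gives $\uu^2\mathcal Bx$. In the part containing $\Psi'$, multiply by $y(s)$, substitute $\Psi'(K)=\partial_{s_1}(\Psi(K))/\partial_{s_1}K$, and integrate by parts in $s_1$. Every resulting term is at most $C\uu^3\|x\|_{C^1}\|y\|_{C^1}$.
\end{proof}

\begin{lemma}\label{lem52}
Let $K(s,t)=\exp(-s\cdot t)$ on $\Omega=[1,2]^d$. For every $\alpha>0$,
\[
 \|\varphi_i\|_{C^1}\le C\sigma_i^{-\alpha},\qquad\#\{i:\sigma_i\ge\lambda\}\le C\lambda^{-\alpha},
\]
and $|\langle\varphi_i,\mathcal B\psi_1\rangle|\ge\sigma_i^\alpha$ for infinitely many $i$.
\end{lemma}
\begin{proof}
The operator $\mathcal A$ is symmetric, and it is injective by the uniqueness of the Laplace transform. Thus the $\varphi_i$ form an orthonormal basis. A unit function $g$ in the span of $\{\varphi_i:\sigma_i\ge\lambda\}$ has the form $\mathcal Az$ with $\|z\|\le1/\lambda$. By \eqref{GN}, $\|g\|_{C^m}\le C\lambda^{-\alpha}$ for every $m$ and $\alpha$. This proves the first bound. It also gives $\sum_{\sigma_i\ge\lambda}\varphi_i(s)^2\le C\lambda^{-2\alpha}$ for each $s$. Integrating proves the second bound, since $\alpha$ is arbitrary. In particular $\sum_i\sigma_i^\alpha<\infty$ for all $\alpha>0$.

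If the last assertion failed for some $\alpha$, the expansion of $\mathcal B\psi_1$ in the $\varphi_i$ would therefore converge in every $C^m$. We show that this is impossible. We have
\[
 (\mathcal B\psi_1)(s)=-\frac1{8|s|}\sum_j2^{-j}\int_{\{t\in\Omega:\ s\cdot t=j\log2\}}\psi_1\,dS .
\]
The $j$-th term is smooth in $s$ as long as its hyperplane contains no vertex of $\Omega$. Let $t^0=(2,\dots,2)$, and choose an odd $j_0$ with $2d<j_0\log2<4d$. The hyperplane $H=\{s:s\cdot t^0=j_0\log2\}$ meets the interior of $\Omega$. No other pair of a vertex and an integer defines $H$, because the only other vertex parallel to $t^0$ is $t^0/2$ and $j_0$ is odd. Near a suitable point of $H$, all terms with $j\ne j_0$ are thus smooth. The term $j_0$ vanishes on one side of $H$. On the other side it is the integral of $\psi_1>0$ over a small simplex near $t^0$, and has the exact order $(s\cdot t^0-j_0\log2)^{d-1}$. Hence $\mathcal B\psi_1$ does not agree almost everywhere with a smooth function.
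\end{proof}

The next theorem uses this bias to erase one singular component from the data.

\begin{theorem}\label{thm51}
Let $K(s,t)=\exp(-s\cdot t)$ on $\Omega=[1,2]^d$, and let $\beta\ge1$ and $\kappa>0$. For infinitely many $p$ and all $h\le h_0(p)$, there is $x_{ex}=|A|^\beta w$ with $\|w\|\le1$ such that, for the exact data $b=Ax_{ex}$,
\[
 \|x-x_{ex}\|\ge\uu^{\frac{2\beta}{1+\beta}+\kappa}\qquad\text{for all }k\text{ and all }x\in\mathcal K_k(\widehat A^T\widehat A,\widehat A^Tb).
\]
\end{theorem}
\begin{proof}
Fix a small $\alpha\in(0,1)$. Take a large index $i$ with $|\langle\varphi_i,\mathcal B\psi_1\rangle|\ge\sigma_i^\alpha$, write $\sigma=\sigma_i$, and choose $p$ so that
\begin{equation}\label{choice}
 \tfrac14\sigma^{1+\beta+3\alpha}<\uu^2\le\sigma^{1+\beta+3\alpha}.
\end{equation}
By Lemma \ref{lem52} this produces infinitely many $p$. Note that $\uu\le\sigma^{1+3\alpha/2}$. For $h\le\uu^2$, Theorems \ref{thm31} and \ref{thm32}(i) give
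\begin{equation}\label{gram}
 \|Ex^0\|+\|E|A|^\beta\|\le C\uu^2,\qquad\|\widehat A\widehat A^T-AA^T\|\le2\|EA^T\|+\|E\|^2\le C\uu^2 .
\end{equation}

We first find a singular vector of $\widehat A$ that detects the bias. Let $y$ be the normalized vector of samples of $\varphi_i$. As $h\to0$, we have $(AA^T-\sigma^2I)y\to0$ and $\langle y,Ex^0\rangle\to\langle\varphi_i,\mathcal E\psi_1\rangle$. By Lemmas \ref{lem51} and \ref{lem52}, this limit has modulus at least $\uu^2\sigma^\alpha-C\uu^3\sigma^{-\alpha}$. For large $i$ and sufficiently small $h$ it follows that
\[
 |\langle y,Ex^0\rangle|\ge\tfrac12\uu^2\sigma^\alpha,\qquad\|(\widehat A\widehat A^T-\sigma^2I)y\|\le C\uu^2 .
\]
Let $\Pi$ project onto the left singular vectors of $\widehat A$ with singular values in $[\sigma/2,2\sigma]$. Then $\|(I-\Pi)y\|\le C\uu^2/\sigma^2\le C\sigma^{3\alpha}$, and so $\|\Pi Ex^0\|\ge\frac14\uu^2\sigma^\alpha$. Since $\|\widehat A-\mathcal A\|\le C\uu\le\sigma/4$, Weyl's inequality and Lemma \ref{lem52} bound the rank of $\Pi$ by $C\sigma^{-\alpha}$. Hence $\widehat A$ has a singular triplet $\widehat A\hat x=\hat\sigma\hat y$ with
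\begin{equation}\label{triplet}
 \sigma/2\le\hat\sigma\le2\sigma,\qquad|\langle\hat y,Ex^0\rangle|\ge c\,\uu^2\sigma^{3\alpha/2}.
\end{equation}

Next we construct $x_{ex}$. Put $z=|A|^\beta A^T\hat y$ and $a=\|A\|$. Jensen's inequality gives
\[
 \|z\|=\||A^T|^{1+\beta}\hat y\|\ge\|A^T\hat y\|^{1+\beta}\ge(\sigma/4)^{1+\beta}.
\]
By \eqref{gram}, $(a^2-\hat\sigma^2)\langle\hat y,y^0\rangle=\langle\hat y,(AA^T-\widehat A\widehat A^T)y^0\rangle=\mathcal O(\uu^2)$. As $a\ge\min K$, we get $\langle z,x^0\rangle=a^{1+\beta}\langle\hat y,y^0\rangle=\mathcal O(\uu^2)$. Let $w$ be the orthogonal projection of $x^0$ onto $z^\perp$. Then $\|w\|\le1$, and $\|w-x^0\|\le C\sigma^{3\alpha}$ by \eqref{choice}.

For $x_{ex}=|A|^\beta w$ we have $\langle\hat y,b\rangle=\langle z,w\rangle=0$. Consequently $\hat x$ is orthogonal to all the Krylov subspaces. On the other hand,
\[
 \hat\sigma\langle\hat x,x_{ex}\rangle=\langle\hat y,\widehat Ax_{ex}\rangle=\langle\hat y,Ex_{ex}\rangle=a^\beta\langle\hat y,Ex^0\rangle+\mathcal O(\uu^2\sigma^{3\alpha}).
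\]
By \eqref{triplet}, every vector $x$ in these subspaces satisfies $\|x-x_{ex}\|\ge c\,\uu^2\sigma^{3\alpha/2-1}$. By \eqref{choice}, the right-hand side has the order of $\uu$ raised to the power $2-(2-3\alpha)/(1+\beta+3\alpha)$. This power tends to $2\beta/(1+\beta)$ as $\alpha\to0$, which proves the theorem.
\end{proof}

For this kernel, \eqref{attain} and Theorem \ref{thm51} show that $2\beta/(1+\beta)$ is the best exponent of the attainable accuracy. If $\uu=\varepsilon^\theta$ with a fixed $0<\theta<1/2$, then \eqref{opt} fails along a sequence of noise levels, however fine the mesh is. This applies to LSQR with any stopping rule. It also applies to hybrid LSQR and Tikhonov regularization with the matrix $\widehat A$, whose solutions lie in the same Krylov subspaces.

\subsection{The exponent $2/3$}

In one dimension, critical points of the rows lead to a larger error. The following assumptions hold on an open set of kernels, for example near $2+s-(t-\frac12)^2$ on $[0,1]^2$.

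\begin{theorem}\label{thm52}
Let $d=1$ and let $K\in C^\infty$ be positive. Suppose that for all $s$ in an open interval $I$ the row $K(s,\cdot)$ has exactly one critical point $t^*(s)$, which is interior and nondegenerate, and that $k(s)=K(s,t^*(s))$ is not constant on $I$. Let $x_{ex}=|A|^\beta x^0$ and $b=Ax_{ex}$. There is $c>0$ such that, for all large $p$, all $h\le h_0(p)$ and all vectors $x$,
\[
 \|\widehat Ax-b\|\le c\,\uu^{3/2}\quad\Longrightarrow\quad\|x-x_{ex}\|\ge c\,\uu^{1/2}.
\]
\end{theorem}
\begin{proof}
Shrink $I$ so that $|k'|\ge c$ on it and the following choice is possible. Take a smooth cutoff $\zeta(t)$, supported in the interior of $\Omega$ and equal to one near $t^*(\bar I)$, such that the values of $K$ on $I\times\operatorname{supp}\zeta$ lie in one interval $(2^j,2^{j+1})$. With $\Delta=2^{j+1}\uu$, on this interval we have the boundedly convergent series
\[
 \phi(z)=\Delta\sum_{m\ne0}\frac{(-1)^m}{2\pi\ii m}\exp(2\pi\ii mz/\Delta),
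\]
apart from the ties. For $s\in I$, integration by parts gives $\int\phi(K)(1-\zeta)\psi_1\,dt=\mathcal O(\uu^2)$. The method of stationary phase \cite[Chapter VIII]{Stein} gives, uniformly in $s$ and $m$,
\[
 \int\exp(2\pi\ii mK/\Delta)\,\zeta\psi_1\,dt=\Big(\frac\Delta{|m|}\Big)^{1/2}a(s)\exp\Big(\frac{2\pi\ii mk(s)}\Delta\pm\frac{\ii\pi}4\Big)+\mathcal O\big((\Delta/|m|)^{3/2}\big).
\]
Here $a(s)=\psi_1(t^*)|\partial_t^2K(s,t^*)|^{-1/2}>0$, and the sign does not depend on $s$.

Let $y(s)=\chi(s)\exp(-2\pi\ii k(s)/\Delta)$ with a nonzero $\chi\ge0$ in $C_c^\infty(I)$. Multiply by $y$ and integrate over $s$. Each leading term with $m\ne1$ gains a factor $\mathcal O(\uu)$ through integration by parts, so
\[
 \Big|\int y\,\mathcal E\psi_1\,ds\Big|=\frac{\Delta^{3/2}}{2\pi}\int\chi a\,ds+\mathcal O(\uu^2).
\]
Integration by parts also gives $\|\mathcal A^*y\|\le C\uu$. For sufficiently small $h$, the vector $y_S=(y(s_i))_i$ therefore satisfies
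\[
 |\langle y_S,Ex_{ex}\rangle|\ge c_1\uu^{3/2},\qquad\|\widehat A^Ty_S\|\le C\uu,\qquad\|y_S\|\le C .
\]
Pairing $y_S$ with the identity $Ex_{ex}=\widehat A(x_{ex}-x)+(\widehat Ax-b)$ yields
\[
 c_1\uu^{3/2}\le C\uu\|x-x_{ex}\|+C\|\widehat Ax-b\| ,
\]
and the assertion follows for small $c$.
\end{proof}

If $\tau\delta\le c\,\uu^{3/2}$, the discrepancy principle thus either is never met or returns an error of at least $c\,\uu^{1/2}$. For $\beta>1/2$ this is of larger order than $\delta^{\beta/(1+\beta)}$. The exponent $2/3$ for generic one-dimensional kernels is therefore the best possible for this stopping rule.

\section{Conclusion}\label{sec6}

We have shown that the errors made in rounding a smooth kernel matrix to nearest cancel, and that LSQR benefits from this without any change to the algorithm. For generic smooth kernels in two or more dimensions and sufficiently fine meshes, the matrix needs asymptotically half as many digits as the noise level suggests. In one dimension it needs two thirds. The first fraction is sharp for the truncated Laplace transform with $\beta\ge1$ under every stopping rule. The second is sharp for the discrepancy principle with $\beta>1/2$.

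The constants depend on the kernel and can be large, for example for a narrow blur. We have not measured them numerically. Kernels that are constant on large regions, such as out-of-focus blur, gain nothing from these estimates. We have also measured the noise only by its norm. It remains open to find the precision needed for the faster statistical rates under white noise, and the coarsest regular mesh on which the square root law holds.

\end{document}
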